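# Learning All Regular Patterns from a Nearly Optimal Number of Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Case, Jain, Reischuk, Stephan and Zeugmann showed that erasing regular patterns $x_0\alpha_1x_1\ldots\alpha_mx_m$ can be identified exactly from polynomially many random examples if all blocks $\alpha_i$ have the same known, constant length. In their model, we give a learner for all regular patterns over any alphabet $\Sigma$ with at least two letters. It needs no information about the block lengths or the parameter of the distribution, and it runs in time polynomial in $H=\sum_i|\Sigma|^{|\alpha_i|}$. For blocks of bounded length it reads $O(\sqrt m\,pol(m)\log m)$ examples, where $pol$ is the parameter of the distribution, and we prove that $\Omega(\sqrt m\,pol(m))$ are necessary. We also show that a class of regular pattern languages is learnable from polynomially many examples if and only if its blocks have logarithmic length. Finally, for arbitrary block lengths and unrestricted computation, the optimal number of examples is $\sqrt m\,pol(H)$ up to logarithmic factors.

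## 1 Introduction

A *pattern*, in the sense of Angluin [1], is a string of terminals and variables. Its language consists of the strings obtained by substituting terminal strings for the variables. Shinohara [16] studied the *regular* patterns, in which no variable is repeated, and allowed empty substitutions. For example, $x_0\,011\,x_1\,0\,x_2$ generates the strings that contain $011$ and, somewhere to the right of it, $0$. We call $011$ and $0$ the *blocks* of this pattern.

Shinohara showed that these languages can be learned in the limit from positive data with polynomial update time. Such a learner does not announce when it is finished. In the PAC model, which does provide a stopping guarantee, the consistency problem for regular patterns is NP-complete, by a result of Miyano, Shinohara and Shinohara [13]. It is therefore natural to restrict the distributions and ask for exact identification with high confidence, as Rossmanith and Zeugmann [15] did for non-erasing patterns.

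Case *et al.* [4] took this approach to erasing regular patterns. In their model, a string $\sigma$ of the target language has probability at least $|\Sigma|^{-|\sigma|}/pol(|\sigma|)$ for a polynomial $pol$. Their main theorem says that the class $\mathrm{REGPAT}_c$, in which every block has length exactly $c$, is learnable in polynomial time for each fixed $c$. Their learner is given both $c$ and $pol$. For $m$ blocks and fixed $c$, their analysis calls for about $m^5pol(m^2)^2$ examples. For a binary alphabet, $c=1$ and $pol(n)=(n+1)(n+2)$, they reduce this to $O(m^7\log m)$, and their experiments suggest that far fewer examples suffice.

The closest later work concerns $c=1$, where the languages are called shuffle ideals. Angluin, Aspnes, Eisenstat and Kontorovich [2] learn them from statistical queries under the uniform distribution. Chen [5] treats independent identically distributed letters and Markovian distributions. PAC learning of a single substring and of a single subsequence is studied in [10] and [8], and query learning of shuffle ideals in [14]. We know of no earlier result in the model of [4] that covers unequal block lengths or determines the number of examples needed.

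We address both questions. Let $q=|\Sigma|$, and for a pattern with blocks $\alpha_1,\ldots,\alpha_m$ put
$$H=\sum_i q^{|\alpha_i|},\qquad S=\Big(\sum_i q^{2|\alpha_i|}\Big)^{1/2}.$$

Theorem 1 gives one algorithm which, knowing only $\Sigma$ and the error probability $\delta$, identifies every regular pattern language from $O(S\,pol(H)\log(H/\delta))$ examples. Its running time is polynomial in $H$ and $\log(1/\delta)$. In the special case above, the bound drops from $m^7\log m$ to $m^{5/2}\log m$, and the exponent $5/2$ is optimal by Theorem 3. Theorem 5 shows that this algorithm learns every subclass of the regular pattern languages that is learnable from polynomially many examples at all.

If $q\ge3$ and the blocks are known to have length at least $b$, the algorithm saves a further factor $q^{2b}$. On $\mathrm{REGPAT}_c$ it is then optimal in $m$ and $c$ simultaneously, up to a factor $O(1+(\log m)/c)$. Under the pause-free distribution used in the experiments of [4], and for $m$ above a constant, it reads only $O(m^{3/2}(c+\log m))$ examples. Thus the exponential dependence of the number of examples on $c$ disappears (Theorem 4).

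Finally, Theorem 6 treats all patterns with at most $k$ blocks and $H\le h$, over every alphabet. The optimal number of examples is $\sqrt k\,pol(h)$ up to powers of $\log h$. The learner for this last theorem uses exhaustive search.

Several ingredients are inherited. Recovering a pattern from left to right, through a bias in the symbols that follow the part already matched, is the method of [4] and also of [2]. Identifying automaton states by statistical tests is common in the learning of probabilistic automata, see [6]. We use the string matching automaton of Knuth, Morris and Pratt [11], the classical formula for waiting times of words, and races between two words as in Penney's game, see [12]. The counting argument in Lemma 8 uses a random sample in the manner of Dudley [9]. What is new is a family of tests that locate block boundaries and are valid at each string length separately. They can therefore be applied in the narrow window of lengths that carries the information.

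## 2 Preliminaries

Let $\Sigma$ be a fixed alphabet with $q\ge2$ letters, and let $\lambda$ be the empty string. A *factor* is a contiguous substring. For $A\subseteq\Sigma^*$ put $\mathrm{dens}_n(A)=q^{-n}|A\cap\Sigma^n|$. Logarithms written $\log$ are binary.

Throughout, $pol$ is an increasing $\{2,3,\ldots\}$-valued polynomial with $\sum_{n\ge0}1/pol(n)\le1$, and $d\ge2$ is its degree. Implicit constants depend only on $q$ and $pol$. We use the inequalities of Chernoff, Hoeffding and Bernstein [3] and of Fano [7] in their standard forms.

**Definition 1.** *A **regular pattern** is a string $\pi=x_0\alpha_1x_1\ldots\alpha_mx_m$ with distinct variables $x_i$ and non-empty blocks $\alpha_i\in\Sigma^*$. It generates $\mathrm{Lang}(\pi)=\Sigma^*\alpha_1\Sigma^*\ldots\alpha_m\Sigma^*$. The class of these languages is $\mathrm{REGPAT}$. The set of patterns with $m$ blocks, all of length $c$, is $\mathrm{reg}_c^m$.*

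We write $\ell=\sum_i|\alpha_i|$ and define $H$ and $S$ as in the Introduction. If $m=0$, we put $H=S=q$. Always $\ell\le H$ and $S\le H$. The next two definitions restate the model of [4].

**Definition 2.** *A distribution $prob$ on a set $D\subseteq\Sigma^*\cup\{\#\}$ has **profile** $w$ if $prob(\sigma)=w(|\sigma|)q^{-|\sigma|}$ for all strings $\sigma\in D$. It is **$pol$-regular** if, on the lengths occurring in $D$, it has a non-increasing profile with $w(n)\ge1/pol(n)$.*

*A **text** for $L$ consists of independent draws from a $pol$-regular distribution on $L\cup\{\#\}$, where $\#$ is a pause. For a **pause-free text** the domain is $L$. For an **informant** the domain is $\Sigma^*$, and each string is labelled by its membership in $L$.*

The *normalized distribution* $prob_L$ is the distribution on $L$ with profile $1/(Z\,pol(n))$, where $Z=\sum_n\mathrm{dens}_n(L)/pol(n)$.

**Definition 3.** *A learner **probabilistically exactly learns** a class if for every $pol$ there is a polynomial $Q$ with the following property. For every pattern $\pi$ generating a member of the class, every $pol$-regular presentation of it and every $\delta\in(0,1)$, with probability at least $1-\delta$ the learner halts within $Q(|\pi|,1/\delta)$ examples and outputs a pattern generating $\mathrm{Lang}(\pi)$.*

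We describe $L=\mathrm{Lang}(\pi)$ by the automaton that searches for the blocks one after another. Let $u=u_1\ldots u_\ell=\alpha_1\ldots\alpha_m$, and write $u(i,j]=u_{i+1}\ldots u_j$. The numbers $|\alpha_1\ldots\alpha_i|$, $0\le i\le m$, are the *cuts*. Let $p(j)$ be the largest cut not exceeding $j$. For $p\le j<\ell$ and $a\in\Sigma$ put
$$\varphi(p,j,a)=p+\text{the length of the longest suffix of }u(p,j]\,a\text{ that is a prefix of }u(p,j+1].$$

The automaton has states $0,\ldots,\ell$ and starts in $0$. Its transitions are $\Delta(j,a)=\varphi(p(j),j,a)$ for $j<\ell$, and the state $\ell$ is accepting and absorbing. It accepts $L$, since each block may be matched as far to the left as possible. We call $\Delta(j,\cdot)$ its *row* $j$. The letter $u_{j+1}$ leads from $j$ to $j+1$, and all other letters lead to states between $p(j)$ and $j$.

Run the automaton on a uniformly random infinite string $\omega$. Let $T_j$ be the time of its first visit to $j$, and put $\mu_j=\mathbb E T_j$, $T=T_\ell$ and $\mu=\mu_\ell$. No state is skipped on the way up. By the Markov property, the increments $T_{j+1}-T_j$ are independent, and the time needed to get from $r$ to $s\ge r$ is distributed as $T_s-T_r$. Note that $\mathrm{dens}_n(L)=\Pr(T\le n)$.

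## 3 Main Result

We begin with facts about waiting times. A *border* of a string is a non-empty prefix that is also a suffix; the whole string counts as one. Let $\tau_v$ be the time at which the first occurrence of $v$ in $\omega$ ends.

**Lemma 1** (see Li [12]). *For non-empty $v$, $\mathbb E\tau_v$ is the sum of $q^{|y|}$ over all borders $y$ of $v$. In particular, $q^{|v|}\le\mathbb E\tau_v<q^{|v|+1}/(q-1)\le2q^{|v|}$.*

**Lemma 2.**

(a) *$\mu\le2H$, and $\Pr(T>4Hi)\le2^{-i}$ for all integers $i\ge0$.*

(b) *$\mathrm{Var}\,T\le4S^2$.*

(c) *If $r<s$ and $D=T_s-T_r$ satisfies $\mathbb ED\le4S$, then $\mathbb E\min(D,6S)\ge\mathbb ED/2$.*

*Proof.* Lemma 1 gives $\mu\le2H$. So a random string of length $4H$ lies in $L$ with probability at least $1/2$. Every string with a factor in $L$ is in $L$, and (a) follows.

Let $D=T_s-T_r$. After time $T_r$ the state never falls below $p(r)$. Hence $\mathbb E[D-t\mid D>t]\le\mu_s-\mu_{p(r)}$ for all $t\ge0$, and
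$$\mathbb ED^2\le2\sum_{t\ge0}\mathbb E(D-t)^+\le2(\mu_s-\mu_{p(r)})\,\mathbb ED .$$
If $r,s$ are the cuts bounding $\alpha_i$, this gives $\mathrm{Var}\,D\le(\mathbb ED)^2\le4q^{2|\alpha_i|}$. Summing over the blocks proves (b).

In (c) we have $\mu_s-\mu_{p(r)}\le4S+2S$, so $\mathbb ED^2\le12S\,\mathbb ED$. Now use $\min(D,6S)\ge D-D^2/(24S)$. ∎

Let $\mathrm{First}(v)$ be the set of strings that end in $v$ and have no other occurrence of $v$. This set is prefix-free. Let $\mathrm{First}(v;v')$ consist of those of its members that do not contain $v'$.

**Lemma 3.** *Let $q\ge3$, and let $v\ne v'$ have length $k\ge1$.*

(a) *$\mathrm{dens}_t(\mathrm{First}(v))\ge q^{-k}/6$ for $k\le t\le k+2+q^k/12$.*

(b) *$\mathrm{dens}_t(\mathrm{First}(v;v'))\ge q^{-k}/6$ for $k\le t\le k+q^k/12$.*

*Proof.* Let $z$ be a random string of length $n=t-k$. It suffices to show that, with probability at most $5/6$, the string $zv$ has a forbidden occurrence starting in $z$. A given string of length $k$ starts at the $i$-th last position of $z$ with probability at most $q^{-\min(i,k)}$.

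For (a), the sum of these bounds is at most $n/q\le3/4$ if $k=1$. If $k\ge2$, it is at most $\sum_{i=1}^kq^{-i}+(n-k)^+q^{-k}\le1/2+1/12$.

For (b), occurrences lying entirely in $z$ contribute at most $2nq^{-k}\le1/6$. Consider the remaining ones. If $v$ is not a power of a letter, it cannot start at the last position of $z$, so they contribute at most $1/q+2\sum_{i\ge2}q^{-i}\le2/3$. If $v=a^k$, they force the last letter of $z$ to be either $a$ or the last letter of $v'$ different from $a$. This has probability at most $2/3$. ∎

We now define the tests used by the learner. Until the end of the proof of Theorem 1, the examples come from a distribution on $L\cup\{\#\}$ with a positive non-increasing profile $w$. Put $w_*=w(14H)$.

We fix an integer $b\ge1$ such that all blocks have length at least $b$. If $q=2$ or $m=0$, we require $b=1$. The choice $b=1$ is always permitted. Put
$$\gamma=q^{b-2}/144 .$$
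For $\sigma\in L$, the *remainder* $\sigma^{(p)}$ is the part of $\sigma$ still unread when the automaton first reaches $p$. It can be computed from the rows below $p$.

**Definition 4.** *A **comparison** is a triple $(p,A,B)$, where $p$ is a state and $A,B$ are prefix-free sets of strings. Put $\nu_t=\min(\mathrm{dens}_t(A),\mathrm{dens}_t(B))$. The **score** of $\sigma\in L$ is*
$$X(\sigma)=\sum_{t:\,\nu_t>0}\nu_t\left(\frac{\mathbf 1[\sigma^{(p)}\text{ has a prefix in }A\cap\Sigma^t]}{\mathrm{dens}_t(A)}-\frac{\mathbf 1[\sigma^{(p)}\text{ has a prefix in }B\cap\Sigma^t]}{\mathrm{dens}_t(B)}\right).$$
*The comparison is **void** if $\Delta(p,y)\le\Delta(p,y')$ for all $y\in A$ and $y'\in B$. It is **strong** if there are states $p\le r<s$ such that*

(a) *$\Delta(p,y)\ge s$ for all $y\in A$, and $\Delta(p,y')\le r$ for all $y'\in B$;*

(b) *$\mu_s-\mu_p\le4S$ and $(\mu_s-\mu_r)\sum_{t\le2S}\nu_t\ge\gamma$.*

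Scores lie in $[-1,1]$, since $A$ and $B$ are prefix-free. Given integers $\Lambda\ge4$ and $\kappa\ge1$, a sample *confirms* a comparison if there is an interval $I\subseteq\{0,\ldots,\Lambda\}$ such that the $K$ examples with length in $I$ have total score greater than $\sqrt{2K\kappa}$.

**Lemma 4.** *Let $N$ examples be drawn.*

(a) *A void comparison is confirmed with probability at most $\Lambda^2\exp(-\kappa)$.*

(b) *If $\Lambda\ge14H$ and*
$$N\ge2\cdot10^5\,\frac{S\kappa}{\gamma^2w_*},\tag{1}$$
*then a strong comparison is confirmed with probability at least $1-2\exp(-\kappa)$.*

*Proof.* Let $F_j(n)=\Pr(T-T_j\le n)$. This is the probability that $n$ random letters lead from $j$ to $\ell$. It is zero for $n<0$ and is non-decreasing in $j$. Put $g(n)=q^{-n}\sum_{\sigma\in L\cap\Sigma^n}X(\sigma)$. Conditioning on $T_p$ and the next $t$ letters gives
$$g(n)=\sum_{t:\,\nu_t>0}\nu_t\;\mathbb E\Big[\operatorname*{avg}_{y\in A\cap\Sigma^t}F_{\Delta(p,y)}(n-T_p-t)-\operatorname*{avg}_{y\in B\cap\Sigma^t}F_{\Delta(p,y)}(n-T_p-t)\Big].\tag{2}$$

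(a) By (2), $g(n)\le0$ for every $n$. Condition on the pauses and on the lengths of all examples. The strings are then independent, and each is uniform among the members of $L$ of its length. So their scores have non-positive means. Hoeffding's inequality bounds the probability of confirmation by $\exp(-\kappa)$ for each interval, and there are at most $\Lambda^2$ intervals.

(b) Put $R=T_p+T-T_s$ and $D=T_s-T_r$. These variables are independent, and (2) yields
$$g(n)\ge\sum_t\nu_t\Pr(R+t\le n<R+t+D)\ge0 .$$
We have $\mu-4S\le\mathbb ER\le\mu$ and $\mathrm{Var}\,R\le4S^2$. By Chebyshev's inequality, $R\in[\mu-8S,\mu+4S]$ with probability at least $3/4$.

Let $J$ be the set of integers $n\ge\ell$ in $[\mu-8S,\mu+12S]$. Then $|J|\le21S$ and $\max J\le14H$. Since $g(n)=0$ for $n<\ell$, Lemma 2(c) gives
$$\sum_{n\in J}g(n)\ge\frac34\,\mathbb E\min(D,6S)\sum_{t\le2S}\nu_t\ge\frac\gamma3 .$$

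The sets $J_i=\{n\in J\mid2^iw_*\le w(n)<2^{i+1}w_*\}$, $i\ge0$, partition $J$. They are intervals because $w$ is monotone. As $\sum_i2^{-i/2}<4$, one of them satisfies $\sum_{n\in J_i}g(n)\ge2^{-i/2}\gamma/12$.

Let $P$ be the probability that an example has length in this $J_i$. Let $\theta$ be the expected score of one example when pauses and all other lengths are scored $0$. Then
$$P\le2^{i+1}w_*\cdot21S,\qquad P\ge\theta\ge2^{i/2}w_*\gamma/12 .$$
Thus $\theta^2/P\ge w_*\gamma^2/(6048\,S)$, and (1) gives $N\theta^2/P\ge17\kappa$.

By Bernstein's inequality, the total score is below $N\theta/2$ with probability at most $\exp(-3N\theta^2/(32P))\le\exp(-\kappa)$. By Chernoff's inequality, $K>2NP$ with probability at most $\exp(-NP/3)\le\exp(-\kappa)$. Outside these two events, the total score is at least $N\theta/2>\sqrt{4NP\kappa}\ge\sqrt{2K\kappa}$. ∎

The learner proceeds by *decisions*. In a decision, each possible answer comes with a list of comparisons. The learner takes the first answer whose entire list is confirmed.

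Over two letters, the language need not determine the cuts: $x_0\,0\,x_1\,1\,x_2$ and $x_0\,01\,x_1$ are equivalent. In that case the learner reconstructs the rows instead. Call $p\le j$ *feasible at $j$* if $\Delta(i,a)=\varphi(p,i,a)$ for all $p\le i<j$ and $a\in\Sigma$. Feasibility depends only on the rows below $j$, and $p(j)$ is always feasible. For a binary letter $a$, let $\bar a$ denote the other letter.

**Algorithm *LAP*** (Learner for All regular Patterns). The input is $(\Sigma,\delta,b)$. Perform rounds $i=1,2,\ldots$ as follows. A round is abandoned if no string is kept or a required step cannot be carried out.

**(1)** Put $N=2^i$, $\Lambda=Nq^b$ and $\kappa=\lceil\log(\Lambda^7/\delta)\rceil$. Read $N$ new examples and keep the strings of length at most $\Lambda$. A state $p$ *looks final* if the remainders $\sigma^{(p)}$ of the kept strings have no common factor of length $b$. If $q\ge3$, go to (2a) with $p=0$. If $q=2$, go to (3a) with $j=0$.

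**(2a)** If $p$ looks final, output the pattern with the blocks recorded in this round and halt. Otherwise write
$$\mathrm{Race}(v,v')=(p,\mathrm{First}(v;v'),\mathrm{First}(v';v)).$$
Decide among the answers "the next block begins with $v$", for $v\in\Sigma^b$. The list for $v$ consists of $\mathrm{Race}(v,v')$ for all $v'\in\Sigma^b\setminus\{v\}$. Go to (2b).

**(2b)** Let $k=|v|$. Call a letter $e$ *admissible* if $v\ne e^k$. If $k\ge2$, let $B_v=\mathrm{First}(v^-)$, where $v^-$ is $v$ without its last letter. If $k=1$, let $B_v=(\Sigma\setminus\{v\})^2$. Decide among the following answers.

- "The block equals $v$." Its list consists of $(p,\mathrm{First}(v)e,B_v)$ for all admissible $e$.
- "The block begins with $va$", for $a\in\Sigma$. Its list consists of $\mathrm{Race}(va,va')$ for all $a'\ne a$, and of $(p,\mathrm{First}(v),\mathrm{First}(v)e)$ for all admissible $e\ne a$.

In the first case, record $v$, increase $p$ by $k$ and go to (2a). In the second case, replace $v$ by $va$ and repeat (2b).

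**(3a)** If $j$ looks final, find $0=p_0<\cdots<p_t=j$ such that each $p_{r-1}$ is feasible at $p_r$, output the pattern with blocks $u(p_{r-1},p_r]$ and halt. Otherwise decide between the answers "$u_{j+1}=a$", for $a\in\Sigma$. The list for $a$ consists of $(j,\{a\},\{\bar a\})$. Go to (3b).

**(3b)** Let $e=\bar u_{j+1}$. For each $p$ feasible at $j$, put $r_p=\varphi(p,j,e)$ and offer the answer "$\Delta(j,e)=r_p$". Its list has one comparison for each feasible $p'$ with $r_{p'}\ne r_p$. To define it, put
$$o=\min(p,p'),\qquad y=u(o,j]\,e,\qquad y'=(\bar u_{o+1})^{\,j+1-r_{p'}}\,u(o,r_{p'}].$$
The comparison is $(o,\{y\},\{y'\})$ if $r_p>r_{p'}$, and $(o,\{y'\},\{y\})$ otherwise. Decide among these answers. This completes row $j$. Increase $j$ by one and go to (3a).

`End`

Call a decision *reliable* if some correct answer has only strong comparisons in its list, and every incorrect answer has a void comparison in its list.

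**Claim 1.** *Let $q\ge3$. If all earlier decisions of the round were correct and $p<\ell$, then the decision in (2a) or (2b) is reliable.*

*Proof.* Let $\alpha$ be the block starting at the cut $p$, and let $v$ be a prefix of $\alpha$ of length $k\ge b$. Read from $p$, the strings in $\mathrm{First}(v)$ lead to $p+k$, and strings avoiding $v$ lead to smaller states. By Lemma 1, $\mu_{p+k}-\mu_p\le2S$ and
$$\mu_{p+k}-\mu_{p+k-1}\ge q^k-\frac{q^k}{q-1}\ge\frac{q^b}2 .\tag{3}$$
All lengths $t$ in Lemma 3 are at most $k+2+q^k/12\le2q^k\le2S$.

Let $v'\ne v$ have length $k$. For $\mathrm{Race}(v,v')$, Lemma 3(b) gives $\sum_{t\le2S}\nu_t\ge1/72$. By (3), this comparison is strong. The comparison $\mathrm{Race}(v',v)$ is void. This settles (2a).

Consider the comparisons in (2b) that are not races. By Lemma 3(a), each of $\mathrm{First}(v)$, $\mathrm{First}(v)e$ and $B_v$ has density at least $q^{-k-1}/6$ at every length $t$ with $k+1\le t\le k+1+q^{k-1}/12$. For $B_v$ with $k=1$ this is checked directly, since only $t=2$ is concerned. Hence $\sum_{t\le2S}\nu_t\ge1/(72q^2)$. By (3), such a comparison is strong whenever its first set leads to states at least $p+k$ and its second set leads to states at most $p+k-1$. Note also that $B_v$ leads exactly to $p+k-1$, and that at least two letters are admissible.

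*Case 1: $\alpha=v$.* Then $p+k$ is a cut, so every set $\mathrm{First}(v)e$ leads to states at least $p+k$. The list of the correct answer is therefore strong. The list of any other answer contains a comparison $(p,\mathrm{First}(v),\mathrm{First}(v)e)$, which is void.

*Case 2: $\alpha$ begins with $va$.* Let $e\ne a$ be admissible. Then $ve$ does not end in $v$, so $\mathrm{First}(v)e$ leads to a state at most $p+k-1$. Together with the statement on races, applied to $va$, this shows that the list of the correct answer is strong. The list for $va'$ with $a'\ne a$ contains the void comparison $\mathrm{Race}(va',va)$. The list for "the block equals $v$" contains the void comparison $(p,\mathrm{First}(v)e,B_v)$. ∎

**Claim 2.** *Let $q=2$. If all earlier decisions of the round were correct and $j<\ell$, then the decision in (3a) or (3b) is reliable.*

*Proof.* In (3a), the comparison for the correct letter is strong, with $r=j$, $s=j+1$ and $\nu_1=1/2$. The other comparison is void.

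For (3b), let $o<o'\le j$ be feasible with $r_o\ne r_{o'}$. Put $v=u(o,j]$ and $k=j-o$. Since $o$ is feasible, the rows $o,\ldots,j-1$ are those of the automaton searching for $v$. In particular, $\mu_i-\mu_o=\mathbb E\tau_{u(o,i]}$ for $o\le i\le j$. We first prove that
$$2^{k-1}\le S\qquad\text{and}\qquad|\mu_{r_{o'}}-\mu_{r_o}|\ge2^{k-2}.\tag{4}$$

Call $i$ with $o<i<j$ a *barrier* if none of the rows $i,\ldots,j-1$ leads below $i$. Every cut and every feasible number strictly between $o$ and $j$ is a barrier.

Let $i=o+n$ be a barrier. The letter $a$ that does not advance from $i$ must lead back to $i$, so $v$ begins with $a^n\bar a$. Suppose that $k>n+1$. After $a^n\bar a$, the non-advancing letter leads to $o+1$ if it is $a$, and to $o$ if it is $\bar a$. Hence $n=1$. Moreover, $v$ cannot begin with $a\bar a^ta$ for $t\ge1$, since $\bar a$ would then lead from $o+t+1$ to $o$. Thus a barrier $i$ can exist only if
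$$v=a^{k-1}\bar a\text{ and }i=j-1,\qquad\text{or}\qquad v=a\bar a^{k-1}\text{ and }i=o+1 .$$
So there is at most one barrier, and at least $k-1$ letters of $v$ lie in one block. This proves the first part of (4). For the second part there are two cases.

*Case 1: $v=a^{k-1}\bar a$ with $k\ge2$.* Then $r_{o'}\ge o'\ge j-1$ and $r_o\le o+1$. If $k\ge3$, the difference in (4) is at least $\mathbb E\tau_{a^{k-1}}-\mathbb E\tau_{a^{k-2}}=2^{k-1}$. If $k=2$, it is at least $1$ because $r_o\ne r_{o'}$.

*Case 2: $v$ is not of this form.* We show that $r_{o'}=j$. This is clear if $o'=j$. Otherwise $v=a\bar a^{k-1}$ and $o'=o+1$. Here $e=a$ would give $r_o=r_{o'}=o+1$, so $e=\bar a$ and $r_{o'}=j$.

The difference in (4) is therefore at least $\mu_j-\mu_{j-1}$. If $v=a^k$, this equals $2^k$. Otherwise the prefix of $v$ of length $k-1$ is not a power of a letter, so it has no border of length $k-2$. By Lemma 1, its expected waiting time is less than $2^{k-1}+2^{k-2}$, whereas $\mathbb E\tau_v\ge2^k$. This proves (4).

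Now consider the comparison of $p$ against $p'$, where $\{p,p'\}=\{o,o'\}$. Both $y$ and $y'$ have length $k+1\le2^k\le2S$, and $\nu_{k+1}=2^{-k-1}$. Also $\mu_j-\mu_o<2^{k+1}\le4S$. From $o$, the string $y$ leads to $\Delta(j,e)$. The string $y'$ leads to $r_{p'}$, because $\bar u_{o+1}$ leads from $o$ to itself.

If $\Delta(j,e)=r_{p'}$, the comparison is void. If $\Delta(j,e)=r_p$, it is strong by (4), as $2^{k-2}\cdot2^{-k-1}\ge\gamma$. Hence the list for $p(j)$ is strong, and every incorrect answer has a void comparison against $p(j)$. ∎

**Theorem 1.** *Let $q\ge2$, let $\pi$ be any regular pattern, and let $b$ be as above; in particular, $b=1$ is allowed. From every text, pause-free text or informant for $\mathrm{Lang}(\pi)$, with probability at least $1-\delta$, Algorithm **LAP** halts with a pattern generating $\mathrm{Lang}(\pi)$ after reading*
$$O\!\left(\frac{S\,pol(H)}{q^{2b}}\,\log\frac H\delta\right)$$
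*examples, in time polynomial in $H$ and $\log(1/\delta)$.*

*More generally, for any positive non-increasing profile $w$, the number of examples is $O(N_0\log(N_0q^b/\delta))$, where $N_0=S/(q^{2b}w(14H))$.*

*Proof.* Replacing negative examples by pauses turns an informant into a text with the same profile. So it suffices to treat distributions on $L\cup\{\#\}$.

*Correctness.* A cut $p<\ell$ never looks final, since the next block occurs in every remainder. For $q=2$, a state $j<\ell$ never looks final, since $u_{j+1}$ occurs in every remainder. All comparisons based at $\ell$ are void.

Call a comparison *relevant* if it can be inspected in a round while all earlier decisions are correct. The set of relevant comparisons does not depend on the sample. By Claims 1 and 2, a round that confirms no relevant void comparison makes only correct decisions. It is then either abandoned or halts at state $\ell$.

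If it halts, the output is correct. For $q\ge3$ the output is $\pi$. For $q=2$, the cuts of $\pi$ form a sequence of the kind required in (3a), and every such sequence gives a pattern with the same automaton.

If $\ell>\Lambda$, no string is kept. Otherwise the number of relevant comparisons is at most $(\ell+1)(q^{2b}+3q^2)$ for $q\ge3$, and at most $(\ell+1)(2+(\ell+1)^2)$ for $q=2$. Both numbers are at most $\Lambda^4$, since $\Lambda\ge2q^b\ge4$. By Lemma 4(a), round $i$ confirms a relevant void comparison with probability at most
$$\Lambda^6\exp(-\kappa)\le\delta/\Lambda\le\delta\,2^{-i-1}.$$
The sum over all rounds is at most $\delta/2$.

*Termination.* Consider the first round satisfying (1). As $S\ge q^b$, this round has $N\ge8\kappa/(q^bw_*)$. By Lemma 2(a), $\mathrm{dens}_n(L)\ge1/2$ for $n\ge4H$. So the strings with lengths in $(4H,14H]$ have total probability at least $5Hw_*$, and $w_*\le1/(5H)$. It follows that $\Lambda=Nq^b\ge40H$, and Lemma 4(b) applies.

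Fix $v\in\Sigma^b$. A random string of length at most $q^b/2$ avoids $v$ with probability at least $1/2$. Hence the probability that an example $\sigma$ is kept and $\sigma^{(\ell)}$ avoids $v$ is at least
$$w_*\sum_{0\le n\le q^b/2}\frac12\Pr(T\le4H)\ge\frac{w_*q^b}8 .$$
Thus $\ell$ fails to look final with probability at most $q^b\exp(-\kappa)$.

Altogether, except with probability $(2\Lambda^4+q^b)\exp(-\kappa)\le\delta/2$, this round confirms every relevant strong comparison and $\ell$ looks final. So with probability at least $1-\delta$ the algorithm halts correctly in this round or earlier.

*Complexity.* Condition (1) holds as soon as $N\ge CN_0\log(Nq^b/\delta)$ for a suitable constant $C$, and $N_0\ge5$. Since $N$ doubles in each round, the total number of examples is $O(N_0\log(N_0q^b/\delta))$. For a $pol$-regular distribution, $1/w_*\le pol(14H)=O(pol(H))$, which gives the first bound.

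Only the first $\Lambda+1$ symbols of an example need be inspected. The sets in the comparisons are accepted by deterministic automata of size polynomial in $\Lambda$, so their densities can be computed by dynamic programming. The search in (3a) is a reachability problem. Each round therefore takes time polynomial in $\Lambda$ and $\kappa$. ∎

Case *et al.* [4] also allow a terminal prefix and suffix of bounded length. No bound has to be known.

**Theorem 2.** *There is a learner which, given only $\Sigma$ and $\delta$, identifies every language $\beta\,\mathrm{Lang}(\pi)\,\beta'$, with $\pi$ regular and $\beta,\beta'\in\Sigma^*$, from text with probability at least $1-\delta$. The number of examples is polynomial in $H$, $q^{|\beta\beta'|}$ and $\log(1/\delta)$.*

*Proof.* Put $L=\mathrm{Lang}(\pi)$ and $r=|\beta\beta'|$. Call a string in the text *late* if it is longer than some earlier string. Read examples until the sum of $1/|\sigma|$ over the late strings reaches $2\ln(8q/\delta)$. This rule depends only on lengths. Given the lengths, the middle parts of the examples are independent and uniform among the members of $L$ of their lengths.

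The middle part of a late string has length $n>\ell$. Every member of $L\cap\Sigma^n$ arises from a member of $L\cap\Sigma^{n-1}$ by inserting a letter, so $|L\cap\Sigma^n|\le qn\,|L\cap\Sigma^{n-1}|$. On the other hand, $\Sigma L\subseteq L$. Hence the middle part starts with a letter other than a given one with probability at least $(q-1)/(qn)\ge1/(2|\sigma|)$.

It follows that all middle parts start with the same letter with probability at most $\delta/8$. The same holds for last letters. So with probability at least $1-\delta/4$, the longest common prefix and suffix of the examples are $\beta$ and $\beta'$.

The length of a middle part falls in each of $(4H,5H]$ and $(5H,6H]$ with probability at least $Hq^{-r}/(2\,pol(6H+r))$. After one example of the first kind, each example of the second kind adds at least $1/(6H+r)$ to the sum. By Chernoff's inequality, this phase ends within the claimed number of examples with probability at least $1-\delta/4$.

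Now remove $\beta$ and $\beta'$ from new examples. The resulting profile is $q^{-r}w(n+r)$. Apply Theorem 1 with $b=1$ and error probability $\delta/2$. ∎

## 4 Optimality Results

The lower bounds in this section apply to randomized learners with unlimited computing time that know $pol$ and the class to be learned. The *standard informant* has profile $w_0(n)=1/pol(n)$ for $n\ge1$ and puts the remaining probability on $\lambda$. It is $pol$-regular.

**Lemma 5.** *Let $\mathcal F\subseteq\mathrm{REGPAT}$ be finite. Suppose that a learner identifies each $L\in\mathcal F$ within $N_L$ examples with probability at least $2/3$, either from all texts, or from all pause-free texts, or from all informants. Then some learner identifies each $L\in\mathcal F$ within $N_L$ examples from the standard informant with probability at least $3/5$.*

*Proof.* For informants there is nothing to prove. For texts, replace negative examples by pauses.

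For pause-free texts, replace each negative example by a random string whose length is uniform in $\{0,\ldots,R\}$. Since $\mathrm{dens}_n(L)\to1$, this string lies in $L$ with probability tending to $1$ as $R\to\infty$. If it is conditioned to lie in $L$, the resulting examples have profile $w_0(n)+C\cdot\mathbf 1[n\le R]$ for some $C\ge0$, and so form a pause-free text. For large $R$, the conditioning changes the law of $N_L$ examples by at most $1/15$ in total variation, for all $L\in\mathcal F$. ∎

**Lemma 6.** *If $\pi\in\mathrm{reg}_c^m$ and $m\ge d+1$, then $\mathbb E[1/pol(T)]=O(1/pol(H))$ and $Z=\Theta(H/pol(H))$.*

*Proof.* A union bound over the starting positions of the blocks gives
$$\Pr(T\le n)\le\binom nm q^{-cm}\le(3n/H)^m .$$
Thus $\Pr\big((H/(3T))^d\ge x\big)\le x^{-(d+1)/d}$ for $x\ge1$. Integration gives $\mathbb E\,T^{-d}=O(H^{-d})$, which is the first assertion.

Next, $Z=\mathbb E\sum_{n\ge T}1/pol(n)=O(\mathbb E\,T^{1-d})=O(H^{1-d})$ by Jensen's inequality. The lengths in $[4H,5H]$ give the matching lower bound. ∎

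Call a string *unbordered* if its only border is the string itself.

**Lemma 7.** *Fix $\pi^\circ\in\mathrm{reg}_{c^\circ}^{m^\circ}$ with $m^\circ\ge d+1$, and put $H^\circ=m^\circ q^{c^\circ}$. Let $\mathcal F$ be the family of languages obtained by appending to $\pi^\circ$ any $m'\ge4$ unbordered blocks of length $c'$, where $m'$ and $c'$ are fixed. Choose the target uniformly from $\mathcal F$.*

(a) *The mutual information between the target and one example of the standard informant is $O(\sqrt{m'}\,q^{c'}/pol(H^\circ))$.*

(b) *Identification with probability $3/5$ requires a sample whose mutual information with the target is at least $m'c'/20$.*

*Hence $\Omega(c'\sqrt{m'}\,q^{-c'}pol(H^\circ))$ examples of the standard informant are necessary.*

*Proof.* (a) For unbordered $v$ of length $c'$ and $t\ge c'$, we have $\Pr(\tau_v=t)=q^{-c'}\Pr(\tau_v>t-c')$. So the waiting time $T'$ for the appended blocks has the same law throughout $\mathcal F$. Put $F'(n)=\Pr(T'\le n)$ and $S'=\sqrt{m'}q^{c'}$.

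The string $\sigma$ in an example is independent of the target. So the information is at most the conditional entropy of the label given $\sigma$. If $\sigma\notin\mathrm{Lang}(\pi^\circ)$, the label is negative. Otherwise let $n$ be the number of letters after the shortest prefix of $\sigma$ in $\mathrm{Lang}(\pi^\circ)$. Given $n$, the label is positive with probability $F'(n)$.

Let $T^\circ$ be the waiting time for $\pi^\circ$. Each value $n$ has probability $\mathbb E[1/pol(T^\circ+n)]$, which is $O(1/pol(H^\circ))$ by Lemma 6. With $\eta$ denoting binary entropy, the information is therefore at most
$$O(1/pol(H^\circ))\sum_{n\ge0}\eta(F'(n)).$$
We have $\eta(x)=O(\min(x,1-x)^{2/3})$. By Lemma 2(b) and Chebyshev's inequality, $\min(F'(n),1-F'(n))\le4S'^2/(n-\mathbb ET')^2$. Using this for $|n-\mathbb ET'|>S'$, and $\eta\le1$ otherwise, shows that the sum is $O(S')$.

(b) A string of length $c'$ that is not unbordered has a border of length at most $c'/2$. Such strings form a fraction at most $\sum_{1\le i\le c'/2}q^{-i}\le1-q^{-\lfloor c'/2\rfloor}$ of $\Sigma^{c'}$. So there are at least $q^{c'/2}$ unbordered strings. Different choices of blocks give languages with different shortest members, hence $\log|\mathcal F|\ge m'c'/2$. By Fano's inequality, the information must be at least $\frac35\cdot\frac{m'c'}2-1\ge m'c'/20$.

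The last assertion follows because the examples are independent given the target. ∎

**Theorem 3.** *Let $q\ge2$, $c\ge1$ and $m\ge2d+4$. In each of the three models of presentation, identifying all patterns in $\mathrm{reg}_c^m$ with probability $2/3$ requires*
$$\Omega\big(c\sqrt m\;q^{-c}\,pol(mq^c)\big)$$
*examples.*

*Proof.* Apply Lemmas 5 and 7 with $c^\circ=c'=c$, $m^\circ=\lceil m/2\rceil$ and $m'=\lfloor m/2\rfloor$. ∎

For blocks of bounded length, Theorem 1 with $b=1$ is thus optimal up to a factor $O(\log m)$, over every alphabet. For $q\ge3$ and $b=c$, it is optimal on $\mathrm{reg}_c^m$ up to a factor $O(1+(\log m)/c)$, uniformly in $c$.

The saving $q^{2b}$ cannot be extended to two letters. To see this, let $c\ge2$ and $m\ge d+2$, and append either $0^{c-1}1$ or $10^{c-1}$ to a fixed pattern in $\mathrm{reg}_c^{m-1}$. Both blocks have expected waiting time $2^c$. Both contain $0^{c-1}$, whose expected waiting time is $2^c-2$. So the expected absolute difference of their waiting times is at most $4$. By Lemma 6, an example of the standard informant distinguishes the two languages with probability $O(1/pol(H))$. Hence $\Omega(pol(H))$ examples are needed.

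**Theorem 4.** *Let $q\ge3$, $c\ge1$ and $m\ge2d+4$. Under the normalized distribution $prob_L$, Algorithm **LAP** with $b=c$ identifies every pattern in $\mathrm{reg}_c^m$ with probability at least $1-\delta$ from $O(m^{3/2}(c+\log(m/\delta)))$ examples. Every learner with success probability $2/3$ needs $\Omega(c\,m^{3/2})$ examples.*

*Proof.* By Lemma 6, $w(14H)=\Omega(1/H)$. So $N_0=O(SHq^{-2c})=O(m^{3/2})$ in Theorem 1, which gives the upper bound.

For the lower bound, use the family from the proof of Theorem 3. Its members all have the same $Z$. An example of the standard informant is positive with probability $Z$, independently of the target, and it then has law $prob_L$. By Lemmas 6 and 7(a), one draw from $prob_L$ therefore carries $O(\sqrt m\,q^c/(Z\,pol(H)))=O(m^{-1/2})$ bits. Now apply Lemma 7(b). ∎

Theorem 4 bounds the number of examples only. Their lengths are still typically exponential in $c$.

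We next determine all learnable subclasses.

**Theorem 5.** *Let $\mathcal L\subseteq\mathrm{REGPAT}$. In each of the three models of presentation, $\mathcal L$ is probabilistically exactly learnable if and only if there is a constant $C$ such that every $L\in\mathcal L$ is generated by a regular pattern whose blocks have length at most $C\log(\ell+2)$. In that case, Algorithm **LAP** with $b=1$ learns $\mathcal L$ in polynomial time.*

*Proof.* The number $\ell$ is the length of the shortest member of $L$, so every pattern for $L$ has length at least $\ell$. If the condition holds, $H$ is polynomial in $\ell$ and Theorem 1 applies.

Conversely, let $\mathcal L$ be learnable, and fix $pol$ and $\delta=1/3$. Each $L\in\mathcal L$ has a regular pattern of length at most $2\ell+1$, so it is identified within $N_L\le(\ell+2)^{C'}$ examples for some constant $C'$. Let $Z_L$ be the probability that the standard informant gives a positive example.

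Suppose that two distinct languages satisfy $N_LZ_L\le1/20$. Apply Lemma 5 to this pair, and run the resulting learner with all labels negative. It outputs a pattern for each of the two languages with probability at least $3/5-1/20>1/2$, which is impossible. So $Z_L>1/(20N_L)$ for all but at most one $L\in\mathcal L$.

If a pattern for $L$ has a block of length $c$, then $\mathrm{dens}_n(L)\le\min(1,nq^{-c})\le\sqrt n\,q^{-c/2}$. Since $d\ge2$, this gives $Z_L=O(q^{-c/2})$. Thus $q^{c/2}=O(N_L)$, and the condition follows. The one exceptional language is covered by enlarging $C$. ∎

It remains to find the optimal number of examples when the block lengths are arbitrary. For integers $k\ge1$ and $h\ge q$, let $\mathcal R(k,h)$ be the class of languages generated by regular patterns with at most $k$ blocks and $H\le h$. Fix one such pattern for each language.

For $K\in\mathcal R(k,h)$, let $T^K$ be the length of the shortest prefix of $\omega$ in $K$. Using the same $\omega$ for both languages, put
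$$\mathrm{dist}(K,L)=\mathbb E|T^K-T^L|=\sum_n\mathrm{dens}_n(K\triangle L)\le4h .$$
Let $n_*=4h\lceil\log(800qh)\rceil$. By Lemma 2(a),
$$\mathbb E(T^K-n_*)^+\le8h\cdot2^{-n_*/(4h)}\le\frac1{100q}.\tag{5}$$
The following lemma shows that few languages are close to a given one.

**Lemma 8.** *Distinct members of $\mathcal R(k,h)$ have distance at least $1/q$. For $L\in\mathcal R(k,h)$ and $1\le W\le8h$, at most $\exp(O(W^2\log^2h))$ members of $\mathcal R(k,h)$ are within distance $W$ of $L$.*

*Proof.* Consider the automaton of a language $K$. For a state $j$ and a letter $a$, put
$$Y_{j,a}(\omega)=q\cdot\mathbf 1[\omega_{T_j+1}=a]-1 .$$
This function depends only on the rows below $j$, and $|Y_{j,a}|\le q$. By the Markov property,
$$\mathbb E[Y_{j,a}T^K]=\mathbb E[T^K\mid\omega_{T_j+1}=a]-\mathbb ET^K=\begin{cases}1+\mu_j-\mu_{\Delta(j,a)}&\text{if }j<\ell,\\0&\text{if }j=\ell.\end{cases}$$

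Let $j<\ell$. If $\Delta(j,a)\le j$, this value is at least $1$, and different choices of $\Delta(j,a)\le j$ give values at least $1$ apart. Since $\sum_aY_{j,a}=0$, the value for the advancing letter is at most $-1$.

For $K\ne K'$, take the least state $j$ that is accepting in one of the two automata or at which their rows differ. The functions $Y_{j,a}$ and the numbers $\mu_0,\ldots,\mu_j$ are the same for both automata. By the preceding paragraph, some letter $a$ satisfies
$$\big|\mathbb E[Y_{j,a}(T^K-T^{K'})]\big|\ge1 .\tag{6}$$
This proves the first assertion.

For the second, put $\rho=\lceil CW\log h\rceil$ with $C$ a large constant. Draw independent uniform infinite strings $\omega^{n,i}$ for $0\le n<n_*$ and $1\le i\le\rho$. Let $K$ be within distance $W$ of $L$, and let $\xi^K_{n,i}$ be the value of $\mathbf 1_L-\mathbf 1_K$ on the prefix of $\omega^{n,i}$ of length $n$. For each pair $(j,a)$ of the automaton of $K$, form the estimate
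$$\frac1\rho\sum_{n,i}Y_{j,a}(\omega^{n,i})\,\xi^K_{n,i}.$$

Summing $\mathbf 1_L-\mathbf 1_K$ over all prefixes of $\omega$ gives $T^K-T^L$. So by (5), the mean of the estimate is within $1/50$ of $\mathbb E[Y_{j,a}(T^K-T^L)]$. Its terms are independent and bounded by $q/\rho$, and its variance is at most $q^2W/\rho$. By Bernstein's inequality, it deviates from its mean by more than $1/4$ with probability at most $2\exp(-\Omega(\rho/W))$.

There are at most $q(h+1)$ pairs $(j,a)$. So for large $C$, all estimates for $K$ are within $1/4$ of their means with probability at least $3/4$. By Markov's inequality, the vector $\xi^K$ has at most $4\rho W$ non-zero entries with probability at least $3/4$. Call $K$ *good* if both events occur. By averaging, we can fix the strings so that at least half of the languages in question are good.

Distinct good languages have distinct vectors. Otherwise their estimates for the pair in (6) would coincide, and the left side of (6) would be at most $2(1/4+1/50)<1$. As $L$ is fixed, a vector $\xi^K$ is determined by its support. So there are at most $(\rho n_*+1)^{4\rho W}=\exp(O(W^2\log^2h))$ good languages. ∎

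**Theorem 6.** *Let $q\ge2$. In each of the three models of presentation, a learner knowing $k$, $h$ and $pol$ can identify every member of $\mathcal R(k,h)$ with probability at least $1-\delta$ from*
$$O\Big(pol(h\log h)\,\big(\sqrt k\,\log^{3/2}h+\log(1/\delta)\big)\Big)$$
*examples. If $k\ge2d+4$ and $h\ge2qk$, every learner with success probability $2/3$ needs $\Omega(\sqrt k\,pol(h))$ examples.*

*Proof.* The learner reads $N$ examples. Among the members $K$ of $\mathcal R(k,h)$ that contain all positive examples, it outputs one that maximizes $\mathbb ET^K$. This is a quantitative version of choosing a descriptive pattern as in [1, 16].

Let $L$ be the target, and let $K\ne L$ satisfy $\mathbb ET^K\ge\mathbb ET^L$. Then
$$\sum_n\mathrm{dens}_n(L\setminus K)=\mathbb E(T^K-T^L)^+\ge\mathrm{dist}(K,L)/2 .$$
By (5) and the first part of Lemma 8, the terms with $n<n_*$ sum to at least $\mathrm{dist}(K,L)/4$. So each example refutes $K$ with probability at least $\mathrm{dist}(K,L)/(4\,pol(n_*))$.

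Group these languages $K$ by the least $W\in\{1,2,4,\ldots\}$ with $\mathrm{dist}(K,L)\le W$. Then $W\le8h$ and $\mathrm{dist}(K,L)\ge W/q$. There are at most $2h$ strings $\alpha$ with $q^{|\alpha|}\le h$, counting $\lambda$, so $|\mathcal R(k,h)|\le(2h)^k$. Combining this with Lemma 8, the natural logarithm of the size of a non-empty group $W$ is at most
$$\min\big(O(W^2\log^2h),\ k\ln(2h)\big)\le CW\sqrt k\,\log^{3/2}h$$
for a constant $C$, since a minimum is at most the geometric mean. Choose
$$N=\Big\lceil4q\,pol(n_*)\,\big(C\sqrt k\,\log^{3/2}h+\ln(2/\delta)\big)\Big\rceil .$$
Then some member of group $W$ survives with probability at most $(\delta/2)^W$. The sum over $W$ is at most $\delta$. Since $L$ itself always survives, this proves the upper bound.

For the lower bound, take $m^\circ=d+1$, and let $c^\circ$ be maximal with $H^\circ=m^\circ q^{c^\circ}\le h/2$. Then $c^\circ\ge1$ and $H^\circ\ge h/(2q)$. Take $c'=1$ and $m'=k-d-1\ge k/2$. The family of Lemma 7 lies in $\mathcal R(k,h)$, and Lemmas 5 and 7 give the result. ∎

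## 5 Conclusion

Theorem 1 extends the main theorem of Case *et al.* [4] from blocks of one known length to all regular patterns, and it removes the need to know $pol$. Theorem 5 shows that this algorithm reaches every subclass that is learnable from polynomially many examples. Its number of examples is optimal up to a logarithmic factor for blocks of bounded length. Over at least three letters, the same holds for blocks of any common known length.

Two gaps remain. When block lengths differ widely, $S$ can be much larger than $\sqrt m$, and we do not know whether the bound of Theorem 6 can be attained in time polynomial in $h$. Also, for blocks of bounded length, we have not determined whether $O(\sqrt m\,pol(m))$ examples suffice without any logarithmic factor.
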